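\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsfonts,amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pall}{P_{\rm all}}
\newcommand{\Plast}{P_{\rm last}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lev}{lev}

\title{On the Trade-off Between Storage and Matrix-Vector Products for Relaxed $\ell$-Minimal Gradient Descent in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald, Murray and Tappenden showed that $K$ iterations of a Relaxed $\ell$-Minimal Gradient Descent method on a strongly convex quadratic can be carried out with $K+m+1$ matrix-vector products and $m+2$ work vectors, where $m=\lfloor\ell\rfloor$. For $\ell\ge1$ and in exact arithmetic, this paper determines the least number of products when $s$ work vectors are available, $2\le s\le m+2$. If every iterate is formed and the current one is kept in memory, the cost per iteration tends to $2-(s-2)/m$, so none of the $m+2$ vectors can be spared. If only the last iterate is wanted and $K>m$, the total cost is exactly $K+m+1+\lfloor m/(s-1)\rfloor$. In that case, apart from a fixed overhead, every member of the family runs with the vector storage and vector work of Steepest Descent. The lower bounds hold on almost every instance whose dimension is large in terms of $K$, $m$ and the number of stored scalars. They cover all arithmetic programs that access the Hessian only through products, including programs that leave the Krylov subspace.
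\end{abstract}

\paragraph{Keywords.} Minimal gradient methods; quadratic optimization; matrix-vector products; limited memory; lower bounds.

\section{Introduction}

This work concerns the cost of implementing gradient methods for the problem
\begin{equation}\label{f}
\min_{x\in\R^n} f(x),\qquad f(x)=\tfrac12x^TAx-x^Tb,
\end{equation}
where $A$ is symmetric positive definite. Given $\ell\in\{0,\frac12,1,\frac32,\dots\}$, $\omega\in(0,2)$ and $x_0\in\R^n$, the Relaxed $\ell$-Minimal Gradient Descent (Relaxed $\ell$-MGD) method of MacDonald, Murray and Tappenden~\cite{MMT} is
\begin{equation}\label{method}
x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=Ax_k-b,\qquad
\gamma_k=\omega\,\frac{g_k^TA^{2\ell}g_k}{g_k^TA^{2\ell+1}g_k}.
\end{equation}
When $\omega=1$, the choice $\ell=0$ gives Cauchy's Steepest Descent (SD) method, $\ell=\frac12$ gives the Minimal Gradient method, and every $\ell$ gives one of the $P$-gradient algorithms of Pronzato, Wynn and Zhigljavsky~\cite{PWZ}.

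The matrix powers in \eqref{method} make the method look expensive for large $\ell$. Write $m=\lfloor\ell\rfloor$. One of the results of \cite[Section~4]{MMT} is that the $m+2$ vectors $g_k,Ag_k,\dots,A^{m+1}g_k$ can be stored and updated together, at the price of one matrix-vector product per iteration. This moves the dependence on $\ell$ into the storage and the vector updates. It does not say whether that dependence can be removed.

Similar budgets occur for Krylov subspace methods. The deep-pipelined conjugate gradient method of Cornelis, Cools and Vanroose~\cite{CCV} runs an auxiliary basis several steps ahead of the iterate, and its storage grows with the depth. Chen et al.~\cite{CGMM} compute optimal Krylov approximations for a rational matrix function of degree $d$ with $2d+4$ stored vectors. They also describe the older two-pass technique, which achieves constant storage by doubling the number of products. More recently, Zhou, Gu and Yuan~\cite{ZGY} replace the past gradients stored by limited-memory steepest descent with scalar moments. All of these are upper bounds.

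Lower bounds for solving linear systems, from Nemirovsky~\cite{Nem} to Derezi\'nski, Epperly and Meyer~\cite{DEM}, count products and place no limit on memory. Trade-offs between memory and oracle calls are known for nonsmooth convex optimization and for feasibility problems~\cite{MSSV,Blanchard}, but they concern how memory scales with $n$ and do not resolve single vectors. No storage lower bound for \eqref{method} appears to be known.

The aim of this work is to find the exact number of products that \eqref{method} requires for each budget between two work vectors and the $m+2$ of \cite{MMT}. The answer depends on whether the intermediate iterates are required. If they are, the storage in \cite{MMT} is the least that permits one product per iteration. If they are not, two work vectors are enough for every $\ell$.

\subsection{Notation and Preliminaries}\label{sec:prelim}

\begin{assumption}\label{A1}
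The matrix $A$ is symmetric positive definite, $\ell\in\{1,\frac32,2,\dots\}$, $\omega\in(0,2)$ and $K\ge1$. Further, $m=\lfloor\ell\rfloor$, $L=m+1$, and $s$ is an integer with $2\le s\le m+2$.
\end{assumption}
The values $\ell<1$ are omitted because the scheme in \cite{MMT} then uses only two work vectors. If $g_k=0$, set $\gamma_k=1$, so that every step size is positive. With $w_k=A^mg_k\ne0$,
\begin{equation}\label{gamma}
\gamma_k=\omega\frac{w_k^Tw_k}{w_k^TAw_k}\quad\text{if }\ell=m,\qquad
\gamma_k=\omega\frac{w_k^TAw_k}{\|Aw_k\|^2}\quad\text{if }\ell=m+\tfrac12,
\end{equation}
where $\|\cdot\|$ is the 2-norm. Moreover, $w_{k+1}=w_k-\gamma_kAw_k$.

Let $u_0=x_0$ and $u_j=A^{j-1}g_0$ for $j\ge1$. Put $\cK_j=\spn\{u_0,\dots,u_j\}$ and $\cK_{-1}=\{0\}$. For a polynomial $p(\lambda)=\sum_jc_j\lambda^j$, write $[p]=\sum_jc_ju_j$. Then
\begin{equation}\label{poly}
[\lambda p]=A[p]-p(0)b,\qquad x_k=[p_k],\qquad g_k=[\lambda p_k],\qquad w_k=[\lambda^Lp_k],
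\end{equation}
where $p_k(\lambda)=\prod_{i<k}(1-\gamma_i\lambda)$ has degree exactly $k$.

The lower bounds measure information by transcendence degree. Fix a field $\mathbb K\subseteq\R$. For finite lists $U,V$ of complex numbers, let $H(U\mid V)$ be the transcendence degree of $\mathbb K(U,V)$ over $\mathbb K(V)$, and let $H(U)=H(U\mid\emptyset)$. A vector is treated as the list of its entries. The list $U$ is \emph{algebraic over} $V$ if $H(U\mid V)=0$. The following facts are standard.

\begin{lemma}[{See \cite[Chapter VIII]{Lang}}]\label{lem:fields}
\leavevmode
\begin{enumerate}
\item $0\le H(U\mid V,W)\le H(U\mid V)\le|U|$, and $H(U,W\mid V)=H(U\mid V)+H(W\mid U,V)$.
\item Let $X$ be a finite list of reals that is algebraically independent over $\mathbb K$, and let $\Omega\subseteq\R$ be an algebraic extension of $\mathbb K(X)$. Every assignment of real values $DX$ extends uniquely to a derivation $D:\Omega\to\R$ that vanishes on $\mathbb K$. For lists $U,V$ in $\Omega$, the vectors $DU$ given by those $D$ with $DV=0$ span a space of dimension at most $H(U\mid V)$.
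\end{enumerate}
\end{lemma}

\subsection{Outline}

Section~\ref{sec:model} defines the implementations under study and lists the contributions. Section~\ref{sec:upper} constructs two low-storage implementations, and Section~\ref{sec:lower} proves the matching lower bounds. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Implementations with a storage budget}\label{sec:model}

A storage bound should also exclude programs that compress vectors, store parts of them, or multiply $A$ by vectors unrelated to the iteration. The model below allows all of these.

\begin{definition}[Implementations]\label{def:impl}
Fix $\ell,\omega,K$ and $n$. A \emph{program with $s$ work vectors and $\sigma$ scalars} is a deterministic program with finitely many real constants that obeys the following rules.
\begin{enumerate}
\item Its memory consists of $s+1$ registers of $n$ cells each, and $\sigma$ further cells. A cell holds one real number. Initially the first register holds $x_0$ and all other cells are zero. The vector $b$ can be read freely and is not counted.
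\item It may apply $+,-,\times,\div$, square roots and comparisons to any cells, exactly and without charge.
\item Its only access to $A$ is a \emph{product}: a register holding a vector $q$ is read, and a different register is overwritten by $Aq$.
\end{enumerate}
The program is a \emph{last-iterate implementation} if, on every instance $(A,b,x_0)$, it stops with $x_K$ in a register. It is an \emph{every-iterate implementation} if, in addition, it places $x_1,\dots,x_K$ in the first register in this order, and during each product that register holds the latest iterate (initially $x_0$) and is not overwritten.
\end{definition}

Two every-iterate implementations serve as benchmarks. The scheme in \cite{MMT} has $s=m+2$. It obtains $x_1$ after $m+2$ products and $x_K$ after $K+m+1$. At the other extreme, one can store only $x_k$ and $w_k$, and use a third register first for $Aw_k$ and then for $Ax_k$. This has $s=2$ and uses $2K+m+1$ products.

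The source of the difficulty is visible in \eqref{poly}. The iterate $x_k$ has degree $k$, but its last step size involves $Aw_{k-1}$, which has degree $k+L$. A program therefore generates each direction $L$ steps before it learns how to use it. In the meantime it must either store that direction or be able to recreate it.

\subsection{Contributions}

Under Assumption~\ref{A1}, define
\begin{align}
\Pall(K,s)&=2K+m+1-(s-2)\Big\lfloor\frac Km\Big\rfloor-\min\{s-2,\;K\bmod m\},\label{Pall}\\
\Plast(K,s)&=K+m+1+\Big\lfloor\frac m{s-1}\Big\rfloor.\label{Plast}
\end{align}
The results below are in the model of Definition~\ref{def:impl}. The upper bounds hold on every instance and use $O(m^2)$ scalars. The lower bounds hold on almost every instance, provided that $n\ge K\sigma+C$ for a constant $C=C(K,m)$.
\begin{enumerate}
\item \emph{Every iterate.} The least number of products is $\Pall(K,s)$ (Theorems~\ref{thm:upall} and~\ref{thm:lowall}). Thus each vector removed from the budget of \cite{MMT} costs one extra product every $m$ iterations.
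\item \emph{Last iterate.} For $K>m$, the least number of products is $\Plast(K,s)$ (Theorems~\ref{thm:uplast} and~\ref{thm:lowlast}). In particular, two work vectors can replace $m+2$, for $m$ extra products in the whole run.
\item \emph{Overhead.} No amount of storage reduces the count below $K+m+1$ (Lemma~\ref{lem:ahead}). For $K>m$, this count is attainable only with at least $m+2$ work vectors.
\end{enumerate}

Several ideas are borrowed. The splitting of a polynomial into blocks in Theorem~\ref{thm:uplast} follows Paterson and Stockmeyer~\cite{PS}. Transcendence degree has been used for lower bounds since Motzkin and Belaga; see \cite[Chapter~5]{BCS}. Perturbing $A$ on the orthogonal complement of the earlier queries is the usual resisting-oracle argument~\cite{Nem}. The accounting in Theorem~\ref{thm:lowall} is modelled on pebbling arguments~\cite[Chapter~10]{Savage}.

\section{Low-Storage Implementations}\label{sec:upper}

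\subsection{Forming every iterate}

The first construction lies between the two benchmarks. It saves some of the vectors $w_k$ and gradually turns each saved vector into the iterate $x_{k+L}$.

\begin{theorem}\label{thm:upall}
Let Assumption~\ref{A1} hold. There is an every-iterate implementation with $s$ work vectors and $O(m^2)$ scalars that uses $\Pall(K,s)$ products.
\end{theorem}
\begin{proof}
Let $I=\{i\in\{1,\dots,K\}:(i-1)\bmod m<s-2\}$. Any $m$ consecutive integers include at most $s-2$ members of $I$. At the start of iteration $k$ the program holds $x_k$, $w_k$ and, for each $i\in I\cap[k+1,k+m]$, a saved vector $[p_kr_i]$, where $r_i$ is a known polynomial of degree exactly $i-k$. These occupy at most $s$ registers.

For $k=0$, compute $u_1,\dots,u_L=w_0$ in turn. Keep $x_0$, $w_0$ and those $u_i$ with $i\in I\cap[1,m]$, and set $r_i=\lambda^i$. This takes $L$ products and fits in $s+1$ registers. Iteration $k$ has three steps.
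\begin{enumerate}
\item Compute $Aw_k$ in a free register, find $\gamma_k$ from \eqref{gamma}, and overwrite $Aw_k$ by $w_{k+1}$. If $k+L\in I$, save $w_k$ with $r_{k+L}=\lambda^L$. Otherwise release its register.
\item From each saved vector subtract $r_i(1/\gamma_k)\,x_k$. The result is $[p_{k+1}\tilde r_i]$, where
\[
\tilde r_i(\lambda)=\frac{r_i(\lambda)-r_i(1/\gamma_k)}{1-\gamma_k\lambda}
\]
is a polynomial of degree exactly $i-k-1$. Replace $r_i$ by $\tilde r_i$.
\item If $k+1\in I$, then $r_{k+1}$ is now a nonzero constant. Rescale that saved vector to get $x_{k+1}$, copy it to the first register, and release its own. If $k+1\notin I$, the saved indices lie in $[k+2,k+m+1]$, so a register is free. Compute $Ax_k$ there and set $x_{k+1}=x_k-\gamma_k(Ax_k-b)$.
\end{enumerate}
The memory now has the required form for iteration $k+1$. The total number of products is $L+K+(K-|I|)$, which equals \eqref{Pall}.
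\end{proof}

\subsection{Forming the last iterate}

The second construction does not form $x_k$ during the run. It carries surrogate vectors that can be updated from $w_k$ alone, and decodes them at the end.

\begin{theorem}\label{thm:uplast}
Let Assumption~\ref{A1} hold. There is a last-iterate implementation with $s$ work vectors and $O(m)$ scalars that uses at most $\Plast(K,s)$ products. Each iteration takes one product, two inner products, at most $s$ vector updates and $O(m)$ scalar operations.
\end{theorem}
\begin{proof}
Put $\rho=\lfloor m/(s-1)\rfloor$, and let $I$ be the set of multiples of $\rho+1$ in $[0,m]$. Since $m/(\rho+1)<s-1$, it follows that $|I|\le s-1$. Expand $1/p_k(\lambda)=\sum_{j\ge0}\theta_{k,j}\lambda^j$ as a formal power series. Then $\theta_{k,0}=1$, and for $j\ge1$,
\begin{equation}\label{theta}
\theta_{0,j}=0,\qquad\theta_{k+1,j}=\theta_{k,j}+\gamma_k\theta_{k+1,j-1}.
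\end{equation}
For $i\in I$, define
\[
\psi_{k,i}(\lambda)=\lambda^i\sum_{j=0}^{m-i}\theta_{k,j}\lambda^j,\qquad \tilde x_{k,i}=[\psi_{k,i}\,p_k].
\]
By \eqref{theta}, $(1-\gamma_k\lambda)\psi_{k+1,i}=\psi_{k,i}-\gamma_k\theta_{k+1,m-i}\lambda^L$. Multiplying by $p_k$ and using \eqref{poly} gives
\begin{equation}\label{surrogate}
\tilde x_{k+1,i}=\tilde x_{k,i}-\gamma_k\theta_{k+1,m-i}\,w_k.
\end{equation}
The starting vectors $\tilde x_{0,i}=u_i$ and $w_0=u_L$ cost $L$ products. Iteration $k$ computes $Aw_k$ and $\gamma_k$, applies \eqref{theta} for $j\le m$, applies \eqref{surrogate}, and forms $w_{k+1}$. Both stages fit in $|I|+2\le s+1$ registers.

It remains to recover $x_K$. The coefficients of $p_K$ up to degree $m$ are found by inverting the series with coefficients $\theta_{K,j}$. Cutting them into blocks of length $\rho+1$ gives polynomials $c_i$ of degree at most $\rho$ with $\sum_{i\in I}c_i\lambda^i\equiv p_K\pmod{\lambda^L}$. Now $\psi_{K,i}\equiv\lambda^i/p_K\pmod{\lambda^L}$, so $\sum_ic_i\psi_{K,i}\equiv1\pmod{\lambda^L}$. This sum has degree at most $\rho+m$. Hence it equals $1-c_*\lambda^L$ for a known polynomial $c_*$ of degree less than $\rho$, and
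\[
p_K=\sum_{i\in I}c_i\cdot(\psi_{K,i}\,p_K)+c_*\cdot(\lambda^Lp_K).
\]
The polynomials in parentheses represent the stored vectors $\tilde x_{K,i}$ and $w_K$. There are at most $s$ of them, and their values at $0$ are known. Lemma~\ref{lem:horner} in Appendix~\ref{app} therefore produces $x_K=[p_K]$ with at most $\rho$ products in the same $s+1$ registers. The total is at most $L+K+\rho$.
\end{proof}

\begin{example}[Two work vectors for $\ell=1$ or $\ell=\frac32$]
Here $m=1$ and $I=\{0\}$. Start from $\tilde x=x_0$, $w=Ag_0$ and $\theta=0$. In each iteration compute $Aw$, find $\gamma$ from \eqref{gamma}, and set
\[
\theta\gets\theta+\gamma,\qquad \tilde x\gets\tilde x-\gamma\theta w,\qquad w\gets w-\gamma Aw.
\]
After $K$ iterations, $\tilde x=[(1+\theta\lambda)p_K]$. The identity $(1-\theta\lambda)(1+\theta\lambda)+\theta^2\lambda^2=1$ gives
\[
x_K=\tilde x-\theta(A\tilde x-b)+\theta^2w,
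\]
which costs one more product.
\end{example}

\begin{remark}
The usual stopping test remains available, so $K$ need not be fixed in advance. The moments $\mu_j=g_k^TA^jg_k$, $0\le j<2m$, are initially inner products of equal or consecutive vectors $u_i$. They are updated by $\mu_j\gets\mu_j-2\gamma_k\mu_{j+1}+\gamma_k^2\mu_{j+2}$, where $\mu_{2m}=w_k^Tw_k$ and $\mu_{2m+1}=w_k^TAw_k$. This gives $\mu_0=\|g_k\|^2$ with no extra product or register.
\end{remark}

\begin{remark}\label{rem:stab}
These are statements about exact arithmetic. For fixed $A$, the coefficient $\theta_{k,m}$ grows like $k^m$, so decoding after a long run can involve severe cancellation. No floating point guarantee is claimed.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Let Assumption~\ref{A1} hold and fix an implementation. Let $\mathbb F$ be the countable field generated by $\omega$ and the constants of the program. An instance is \emph{generic} if the entries $A_{ij}$ $(i\le j)$ and the entries of $b$ and $x_0$ are algebraically independent over $\mathbb F$. The other instances lie in countably many proper algebraic sets, so almost every instance is generic. Fix a generic instance, and define $H$ using $\mathbb K=\mathbb F(b)$. Let $\Omega$ be the field of real numbers algebraic over $\mathbb K(A,x_0)$.

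Suppose that the run makes the products $a_t=Aq_t$, $t=1,\dots,N$. The bounds to be proved are at most $2K+L$, so assume that $N\le2K+L$. From now on, $O(1)$ denotes a quantity bounded in terms of $K$ and $m$ only, and $n\ge K\sigma+C$ for a sufficiently large $C=C(K,m)$.

Say that $V$ \emph{determines} $U$ if $H(U\mid V)=O(1)$. This relation is transitive, and it will be composed only $O(1)$ times. A list of $O(1)$ vectors determines any linear combination of those vectors and $b$, since adjoining the coefficients adds only $O(1)$ to the transcendence degree. For the same reason, a subspace of dimension $O(1)$ may stand inside $H$ for any of its bases, up to an error $O(1)$.

Write $a_0=x_0$, $\cT_t=(a_0,\dots,a_t)$ and $Q_t=\spn\{q_1,\dots,q_t\}$. Let $\xi_t$ be the contents of the memory at product $t$, without the register being overwritten. By Definition~\ref{def:impl}:
\begin{itemize}
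\item $\xi_t$ contains $q_t$, is algebraic over $\cT_{t-1}$, and satisfies $H(\xi_t)\le sn+\sigma$;
\item everything in memory after product $t$ and before the next product is algebraic over $(\xi_t,a_t)$.
\end{itemize}
Product $t$ is \emph{new} if $q_t\notin Q_{t-1}$, and \emph{redundant} otherwise.

\subsection{The overhead is unavoidable}

The two lemmas in this subsection do not use the storage limit, and need only $n\ge C$. They apply to any sequence of $O(1)$ products in which each $q_t$ is algebraic over $\cT_{t-1}$.

For a real symmetric matrix $E$, let $D_E$ be the derivation of $\Omega$ that vanishes on $\mathbb K(x_0)$ and has $D_EA=E$. Then
\begin{equation}\label{deriv}
EQ_t=\{0\}\quad\Longrightarrow\quad D_Ev=0\ \text{ and }\ D_E(Av)=Ev\quad\text{for all $v\in\R^n$ algebraic over $\cT_t$}.
\end{equation}
Indeed, suppose that $D_E\cT_{i-1}=0$ for some $i\le t$. Then $D_Eq_i=0$ by Lemma~\ref{lem:fields}, so $D_Ea_i=Eq_i=0$. By induction $D_E\cT_t=0$, and \eqref{deriv} follows.

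\begin{lemma}\label{lem:new}
If product $t$ is new, then $H(a_t\mid\cT_{t-1})\ge n-t$ and $a_t\notin Q_t+\spn\{b,a_0,\dots,a_{t-1}\}$.
\end{lemma}
\begin{proof}
Let $v\ne0$ be the orthogonal projection of $q_t$ onto $Q_{t-1}^\perp$. For $y\in Q_t^\perp$, take $E=vy^T+yv^T$. By \eqref{deriv}, $D_E\cT_{t-1}=0$ and $D_Ea_t=\|v\|^2y$. These vectors span $Q_t^\perp$, so Lemma~\ref{lem:fields} gives the first claim. If the second claim failed, then $H(a_t\mid\cT_{t-1})\le2t+1$, which is impossible for $n>3t+1$.
\end{proof}

Let $t_0=0$, and for $1\le j\le K+L$ let $t_j$ be the least $t$ with $\cK_{j-1}\subseteq Q_t$. To ensure that these times exist, temporarily append the products $Au_0,\dots,Au_{K+L-1}$ to the run.

\begin{lemma}\label{lem:ahead}
The following statements hold.
\begin{enumerate}
\item For $1\le j\le K+L$, one has $t_j>t_{j-1}$ and $Q_{t_j}=Q_{t_j-1}\oplus\spn\{u_{j-1}\}$. The vector $u_j$ is algebraic over $\cT_{t_j}$, does not lie in $Q_{t_j}$, and satisfies
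\begin{equation}\label{lead}
u_j\in c\,a_{t_j}+\spn\{b,a_1,\dots,a_{t_j-1}\}\quad\text{for some }c\ne0.
\end{equation}
\item Let $0\le k<K$ and $t=t_{k+L+1}$. Then $\gamma_k$ is algebraic over $\cT_t$, but neither $\gamma_k$ nor $x_{k+1}$ is algebraic over $\cT_{t-1}$.
\end{enumerate}
In particular, $x_{k+1}$ is not in memory before product $t_{k+L+1}$, and $N\ge t_{K+L}\ge K+m+1$.
\end{lemma}
\begin{proof}
Part 1 is proved by induction, starting from $u_0=a_0\notin Q_0=\{0\}$. Since $u_{j-1}\notin Q_{t_{j-1}}$, it follows that $t_j>t_{j-1}$ and $u_{j-1}\in Q_{t_j}\setminus Q_{t_j-1}$. Expand $u_{j-1}$ in the basis of $Q_{t_j}$ formed by the vectors $q_t$ of the new products. The coefficient of $q_{t_j}$ is nonzero, and by Cramer's rule all the coefficients are algebraic over $\cT_{t_j-1}$. Multiplying by $A$ shows that $u_j$ is algebraic over $\cT_{t_j}$ and satisfies \eqref{lead}. Lemma~\ref{lem:new} then gives $u_j\notin Q_{t_j}$.

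It follows that $u_0,\dots,u_{K+L}$ are linearly independent, so $g_k\ne0$ for $k<K$. By \eqref{gamma}, \eqref{poly} and induction, $\gamma_k$ is a rational function of $u_0,\dots,u_{k+L+1}$ over $\mathbb F$, while $x_k,g_k,w_k$ are rational functions of $u_0,\dots,u_{k+L}$. Hence $\gamma_k$ is algebraic over $\cT_t$, and $x_k,g_k,w_k$ are algebraic over $\cT_{t-1}$.

The vectors $w_k$ and $Aw_k$ have degrees exactly $k+L$ and $k+L+1$. By Part 1, $w_k\in Q_t\setminus Q_{t-1}$ and $Aw_k\notin Q_t$. Let $v\ne0$ be the projection of $w_k$ onto $Q_{t-1}^\perp$, and let $y\ne0$ be the projection of $Aw_k$ onto $Q_t^\perp$. If $\ell=m$, take $E=vv^T$. Then \eqref{deriv} gives
\[
D_E(w_k^Tw_k)=0,\qquad D_E(w_k^TAw_k)=\|v\|^4.
\]
If $\ell=m+\frac12$, take $E=vy^T+yv^T$. Then $D_E(Aw_k)=\|v\|^2y$, so
\[
D_E(w_k^TAw_k)=0,\qquad D_E\|Aw_k\|^2=2\|v\|^2\|y\|^2.
\]
In both cases $D_E\cT_{t-1}=0$, whereas $D_E\gamma_k\ne0$ and $D_Ex_{k+1}=-(D_E\gamma_k)g_k\ne0$. Part 2 follows from Lemma~\ref{lem:fields}.
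\end{proof}

Since $t_{K+L}\le N$, the appended products can now be discarded. Call the products $t_1,\dots,t_{K+L}$ \emph{advancing}, and call all other new products \emph{stray}. If there are $J$ stray and $R$ redundant products, then
\begin{equation}\label{count}
N=K+L+J+R.
\end{equation}

Both remaining proofs bound $J+R$ using the following bookkeeping. Given vectors $z_0,\dots,z_\beta$ and a list $U$, write $z_{<i}=(z_0,\dots,z_{i-1})$ and
\[
\phi_i(U)=H(z_i\mid z_{<i})-H(z_i\mid z_{<i},U)=H(U\mid z_{<i})-H(U\mid z_{<i},z_i)\ge0.
\]
This is the amount of information that $U$ holds about $z_i$ once the earlier vectors are given. The first expression shows that $\phi_i(U)\le\phi_i(U')$ whenever $U$ is algebraic over $U'$. The second shows that
\begin{equation}\label{budget}
\sum_{i}\phi_i(U)\le H(U),\quad\text{with equality if $U$ is algebraic over }(z_0,\dots,z_\beta).
\end{equation}
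Say that $U$ \emph{reveals} $z_i$ if $H(z_i\mid z_{<i})\ge n-O(1)$ and $(z_{<i},U)$ determines $z_i$. In that case $\phi_i(U)\ge n-O(1)$.

\subsection{Forming every iterate}

\begin{theorem}\label{thm:lowall}
Let Assumption~\ref{A1} hold. There is a constant $C=C(K,m)$ such that, if $n\ge K\sigma+C$, any every-iterate implementation with $s$ work vectors and $\sigma$ scalars uses at least $\Pall(K,s)$ products on each generic instance.
\end{theorem}
\begin{proof}
Take $z_i=a_i$ for $0\le i\le N$, and let $\delta_{i,t}=\phi_i(\xi_t,a_t)-\phi_i(\xi_t)\ge0$. By \eqref{budget},
\[
\sum_i\delta_{i,t}=H(\xi_t,a_t)-H(\xi_t)\le n.
\]
If product $t$ is new, then $\delta_{t,t}=H(a_t\mid\cT_{t-1})\ge n-O(1)$ by Lemma~\ref{lem:new}. So a new product restores almost nothing that has been forgotten, and
\begin{equation}\label{restore}
\sum_{t=1}^N\sum_{i<t}\delta_{i,t}\le Rn+O(1).
\end{equation}
Also, $\phi_i(\xi_{t+1})\le\phi_i(\xi_t)+\delta_{i,t}$. Hence any list $U$ that is in memory at some moment after product $\tau$ satisfies
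\begin{equation}\label{carry}
\phi_i(U)\le\phi_i(\xi_\tau)+\sum_{t\ge\tau}\delta_{i,t}.
\end{equation}
Finally, $x_j$ is a nonzero multiple of $u_j$ plus an element of $\cK_{j-1}$. By \eqref{lead}, $x_j$ reveals $a_{t_j}$ for $1\le j\le K$. Clearly $x_0$ reveals $a_0$.

Split $\{1,\dots,K\}$ into $\lfloor K/m\rfloor$ consecutive blocks of length $m$, followed by a block of length $K\bmod m$ if this is nonzero. Consider a block $B=\{k+1,\dots,k+d\}$, and let $\tau=t_{k+L+1}$. By Lemma~\ref{lem:ahead}, the iterates $x_j$ with $j\in B$ are formed after product $\tau$, and $\xi_\tau$ contains an iterate $x_{k'}$ with $k'\le k$. Thus $\xi_\tau$ reveals $a_{t_{k'}}$.

Let $\epsilon_B=1$ if a stray product occurs between $t_{k+L}$ and $\tau$, and let $\epsilon_B=0$ otherwise. If $\epsilon_B=0$, then $u_{k+L}\in Q_\tau=Q_{t_{k+L}}+\spn\{q_\tau\}$. The space $Q_{t_{k+L}}$ is determined by $\cT_{t_{k+L}-1}$, so by \eqref{lead} the vector $q_\tau$, and hence $\xi_\tau$, reveals $a_{t_{k+L}}$.

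Since $d\le m$, the indices $k'$ and $k+L$ are distinct and lie outside $B$. Therefore \eqref{budget} gives
\[
\sum_{j\in B}\phi_{t_j}(\xi_\tau)\le(s-2+\epsilon_B)n+\sigma+O(1).
\]
Applying \eqref{carry} with $U=x_j$ and $i=t_j$ for each $j\in B$ yields
\[
\sum_{j\in B}\sum_{t\ge\tau}\delta_{t_j,t}\ge(|B|-s+2-\epsilon_B)n-\sigma-O(1).
\]
Sum this over the blocks with $|B|>s-2$, of which there are at most $K$. The terms on the left are distinct terms of \eqref{restore}. Also $\sum_B\epsilon_B\le J$, because different blocks use disjoint intervals $(t_{k+L},\tau)$. Hence
\[
(J+R)\,n\ge n\sum_B\max\{|B|-s+2,0\}-K\sigma-O(1).
\]
The last two terms total less than $n$ in absolute value, and both coefficients of $n$ are integers. So $J+R\ge K-\sum_B\min\{|B|,s-2\}$, and \eqref{count} gives $N\ge\Pall(K,s)$.
\end{proof}

By \eqref{Pall}, $\Pall(K,s)/K\to2-(s-2)/m$ as $K\to\infty$. For problems of unrestricted dimension, an every-iterate implementation with one product per iteration and a fixed overhead therefore needs all $m+2$ work vectors of \cite{MMT}.

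\subsection{Forming the last iterate}

The preceding argument does not apply to a single output, which carries only one vector's worth of information. Instead, the next proof stops the program when $x_K$ already lies in the span of the vectors generated, but the last step sizes are still unknown. The memory at that moment must serve every possible value of those step sizes.

\begin{theorem}\label{thm:lowlast}
Let Assumption~\ref{A1} hold and let $K>m$. There is a constant $C=C(K,m)$ such that, if $n\ge K\sigma+C$, any last-iterate implementation with $s$ work vectors and $\sigma$ scalars uses at least $\Plast(K,s)$ products on each generic instance.
\end{theorem}
\begin{proof}
By \eqref{count}, it suffices to prove that
\begin{equation}\label{goal}
L\le(J+R+1)(s-1).
\end{equation}
This is clear if $J>m$, so assume that $J\le m$. From here on, spans are taken over $\C$. Let $j\in\{K,\dots,K+J\}$, $\tau=t_{j+1}$ and $\Lambda$ be given by Lemma~\ref{lem:cut} in Appendix~\ref{app}. (If there are no stray products, then $j=K$ and $\Lambda(S)=\dim S$.)

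\emph{Step 1: independent continuations.} Let $\mathbb E$ be the field of elements of $\Omega$ that are algebraic over $\cT_{\tau-1}$. It is countable, so $\C$ has infinite transcendence degree over it. Send a transcendence basis of $\Omega$ over $\mathbb E$ to $L+1$ lists of complex numbers that are jointly algebraically independent over $\mathbb E$. Since $\C$ is algebraically closed, these maps extend to field embeddings $\iota_0,\dots,\iota_L:\Omega\to\C$ that fix $\mathbb E$. If a list in $\Omega$ is algebraically independent over $\mathbb E$, then its $L+1$ images are jointly so, as is seen by extending the list to a transcendence basis.

Put $d=K+L-j$, so that $L-J\le d\le L\le K$. By Lemma~\ref{lem:ahead}, the coefficients of $p_{K-d}$ and the entries of $u_0,\dots,u_K$ lie in $\mathbb E$, while $\gamma_{K-d},\dots,\gamma_{K-1}$ are algebraically independent over $\mathbb E$. Hence
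\[
\iota_\nu x_K=\Big[p_{K-d}\prod_{k=K-d}^{K-1}\big(1-\iota_\nu(\gamma_k)\lambda\big)\Big].
\]
For $\nu=0,\dots,d$, the determinant of the coefficients of the products over $k$ is an integer polynomial in the independent numbers $\iota_\nu(\gamma_k)$. It is not the zero polynomial, because the $\nu$th product can be specialized to $(1-\lambda)^\nu$. So the vectors $\iota_\nu x_K$ span a subspace of $\cK_K$ of dimension $d+1$.

\emph{Step 2: the redundant products.} Let $\tau_1<\dots<\tau_r$ be the redundant products after $\tau$, so $r\le R$. Each $q_{\tau_h}$ is uniquely the sum of a vector $v_h\in Q_{\tau-1}$ and a combination of the vectors $q_t$ of the new products with $\tau\le t<\tau_h$. By uniqueness, $v_h$ has entries in $\Omega$. Set $v_{r+1}=x_K\in Q_\tau$, and let $Z$ list the vectors $a_t$ of all new products with $t\ge\tau$.

The list $(Z,Av_1,\dots,Av_{h-1})$ determines every $a_t$ with $\tau\le t<\tau_h$, where $\tau_{r+1}=N+1$. Everything in memory from product $\tau$ until product $\tau_h$ (or the end of the run) is algebraic over these $a_t$ and $\xi_\tau$. Therefore
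\begin{equation}\label{onefuture}
(\xi_\tau,Z,Av_1,\dots,Av_{h-1})\ \text{ determines }\ v_h,\qquad 1\le h\le r+1.
\end{equation}
Each $\iota_\nu$ preserves $H$ and fixes $\xi_\tau$, as well as $q_t$ and $a_t$ for $t<\tau$. Thus $\iota_\nu v_h\in Q_{\tau-1}$ and $\iota_\nu(Av_h)=A\,\iota_\nu v_h$ for $h\le r$. Define $S_0=\{0\}$,
\[
S_h=\spn\{\iota_\nu v_i:i\le h,\ 0\le\nu\le L\},\qquad S_h'=S_h+\spn\{q_\tau\}.
\]
Let $\bar Z=(\iota_0Z,\dots,\iota_LZ)$, and let $\zeta$ be the number of vectors in $\bar Z$. Applying each $\iota_\nu$ to \eqref{onefuture} shows that $(\xi_\tau,\bar Z,AS_{h-1})$ determines $S_h'$, so
\[
H(S_h',AS_{h-1},\bar Z)\le(s+\dim S_{h-1}+\zeta)n+\sigma+O(1).
\]
By Lemma~\ref{lem:new} and Step 1, $H(\bar Z\mid\cT_{\tau-1})\ge\zeta n-O(1)$. Since $\cT_{\tau-1}$ determines $(S_h',AS_{h-1})$, it follows that $H(\bar Z\mid S_h',AS_{h-1})\ge\zeta n-O(1)$. Subtracting,
\begin{equation}\label{manyfutures}
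H(S_h',AS_{h-1})\le(s+\dim S_{h-1})n+\sigma+O(1).
\end{equation}

\emph{Step 3: counting.} Compare \eqref{manyfutures} with Lemma~\ref{lem:cut}(3). As $\Lambda$ is integer valued and $n\ge\sigma+C$,
\[
\Lambda(S_h')\le s+\Lambda(S_{h-1}),\qquad1\le h\le r+1.
\]
For $h\le r$, Lemma~\ref{lem:cut}(2) now gives $\Lambda(S_h)\le s-1+\Lambda(S_{h-1})$, so $\Lambda(S_r)\le r(s-1)$. For $h=r+1$, Step 1 and Lemma~\ref{lem:cut}(1) give
\[
d+1\le\Lambda(S_{r+1}')\le s+r(s-1).
\]
Hence $L\le J+d\le J+(r+1)(s-1)$, which implies \eqref{goal} because $s\ge2$.
\end{proof}

Table~\ref{tab} evaluates the two optimal counts in one case. With two work vectors, requiring the intermediate iterates nearly doubles the number of products. With the budget of \cite{MMT}, they come free.

\begin{table}[ht]
\centering
\begin{tabular}{||c|c|c|c|c|c|c||}
\hline
Work vectors $s$ & 2 & 3 & 4 & 7 & 11 & 12\\
\hline
$\Pall(K,s)$ & 2011 & 1911 & 1811 & 1511 & 1111 & 1011\\
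$\Plast(K,s)$ & 1021 & 1016 & 1014 & 1012 & 1012 & 1011\\
\hline
\end{tabular}
\caption{The counts \eqref{Pall} and \eqref{Plast} for $\ell=10$ and $K=1000$. The scheme in \cite{MMT} has $s=12$.}
\label{tab}
\end{table}

\section{Conclusion}

This work determined how the number of matrix-vector products needed by a Relaxed $\ell$-MGD method depends on storage, in exact arithmetic and in large dimension. The implementation in \cite{MMT} uses the least possible number of products, and for $K>\lfloor\ell\rfloor\ge1$ it uses the least number of work vectors compatible with that count. If every iterate is kept in turn, each missing vector costs one product per $\lfloor\ell\rfloor$ iterations. If only the last iterate is needed, the penalty does not grow with the number of iterations, and two work vectors suffice for the whole family.

\paragraph{Future work.} The lower bounds concern exact reproduction of the iterates, and do not cover programs that only approximate them. In view of Remark~\ref{rem:stab}, it would also be useful to know whether a numerically stable last-iterate implementation can combine one product per iteration with a number of work vectors that is independent of $\ell$.

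\appendix
\section{Technical Lemmas for Sections~\ref{sec:upper} and~\ref{sec:lower}}\label{app}

The first lemma is a form of Horner's rule that needs no separate accumulator.

\begin{lemma}\label{lem:horner}
Let $s\ge2$ registers hold $[v_1],\dots,[v_s]$, where the $v_i$ are polynomials (possibly zero) with known values $v_i(0)$. Let $c_1,\dots,c_s$ be known polynomials of degree at most $\rho$. Then $[\sum_ic_iv_i]$ can be formed with at most $\rho$ products, one further register and $O(s(\rho+1))$ scalars.
\end{lemma}
\begin{proof}
For $i\ne j$ and $\eta\in\R$, the move $(v_i,c_j)\gets(v_i+\eta v_j,\;c_j-\eta c_i)$ preserves $\sum_ic_iv_i$ and needs no product. If all the $c_i$ are constant, the result is a linear combination of the registers. Otherwise, relabel so that $c_1$ has the largest degree $d\ge1$, and use moves to make $\deg c_j<d$ for all $j\ge2$. If now $c_2=0$, replace $(v_2,c_2)$ by $(0,1)$.

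Choose $a\in\{0,\dots,d\}$ with $c_2(a)\ne0$. A move that subtracts a multiple of $c_2$ from $c_1$ makes $c_1(a)=0$. Replace $(v_1,c_1)$ by $((\lambda-a)v_1,\;c_1/(\lambda-a))$. By \eqref{poly}, this takes one product, written into the spare register. The sum is unchanged, the values $v_i(0)$ are still known, and every $c_i$ has degree less than $d$. At most $\rho$ repetitions are needed.
\end{proof}

The second lemma deals with stray products. A stray vector may be any algebraic function of earlier data, so the dimension of a subspace of $Q_\tau$ can overstate the information that it contains. The lemma supplies a substitute for dimension.

\begin{lemma}\label{lem:cut}
In the setting of Section~\ref{sec:lower}, suppose that $J\le m$, and take spans over $\C$. There is a $j\in\{K,\dots,K+J\}$ such that, with $\tau=t_{j+1}$, the subspaces $S\subseteq Q_\tau$ can be assigned integers $\Lambda(S)$ with the following properties.
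\begin{enumerate}
\item $\Lambda(\{0\})=0$ and $\Lambda(S)\ge\dim(S\cap\cK_K)$.
\item If $S\subseteq Q_{\tau-1}$, then $\Lambda(S+\spn\{q_\tau\})\ge\Lambda(S)+1$.
\item If $S\subseteq Q_{\tau-1}$ and $S'\subseteq Q_\tau$, then $H(S',AS)\ge\big(\dim S+\Lambda(S')-\Lambda(S)\big)n-O(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_J$ be the vectors $q_t$ of the stray products, in order, and let $d_h$ be the number of advancing products that precede the $h$th of them. Assign strictly increasing \emph{levels} by
\[
\lev(1)=d_1,\qquad\lev(h)=\max\{d_h,\;\lev(h-1)+1\}.
\]
Choose $j\in\{K,\dots,K+J\}$ that is not a level. Since $j+1\le K+L$, the product $\tau=t_{j+1}$ exists. A stray product before $\tau$ has $d_h\le j$. By induction on $h$ its level is at most $j$, and hence less than $j$. A stray product after $\tau$ has level greater than $j$. For $0\le i\le j$, put
\[
V_i=\cK_{i-1}+\spn\{y_h:\lev(h)<i\}.
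\]
By Lemma~\ref{lem:ahead}, the vectors $u_0,\dots,u_{j-1}$ and the $y_h$ of level less than $j$ form a basis of $Q_{\tau-1}=V_j$, and $Q_\tau=V_j\oplus\spn\{u_j\}$. Define
\[
\Lambda(S)=\big|\{i\in\{0,\dots,j\}:S\text{ meets }u_i+V_i\}\big|.
\]
Since $u_i\notin V_i$, one has $\Lambda(\{0\})=0$. An echelon basis of $S\cap\cK_K$ with respect to $u_0,\dots,u_K$ gives the rest of Part 1. The index $j$ is counted exactly when $S\not\subseteq Q_{\tau-1}$, which gives Part 2.

For Part 3, first note that
\begin{equation}\label{levels}
(x_0,AV_{i-1})\ \text{ determines }\ V_i,\qquad1\le i\le j.
\end{equation}
Indeed, $\cK_{i-1}\subseteq\spn\{x_0,b\}+A\cK_{i-2}$. If $\lev(h)<i$, then the vectors multiplied by $A$ before $y_h$ span $\cK_{d_h-1}+\spn\{y_1,\dots,y_{h-1}\}\subseteq V_{\lev(h)}\subseteq V_{i-1}$. So $y_h$ is algebraic over $x_0$ and $O(1)$ vectors of $AV_{i-1}$.

Order the above basis of $Q_{\tau-1}$ as $e_1,\dots,e_\beta$ by listing $u_0$, then the $y_h$ of level $0$ if there is one, then $u_1$, then the $y_h$ of level $1$ if there is one, and so on. Take $z_0=x_0$ and $z_r=Ae_r$. These vectors determine $\cT_{\tau-1}$, which contains $x_0$ and the results of $\beta$ new products. By Lemma~\ref{lem:new}, $H(z_0,\dots,z_\beta)\ge(\beta+1)n-O(1)$, and so $H(z_r\mid z_{<r})\ge n-O(1)$ for every $r$.

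Put $\pi(0)=0$, and for $1\le i\le j$ define $\pi(i)$ by $e_{\pi(i)}=u_{i-1}$. Then $z_{\pi(i)}$ is $u_i$ plus a multiple of $b$. For $i\ge1$, the vectors preceding it are $x_0$ and a basis of $AV_{i-1}$. By \eqref{levels}, and because $V_0=\{0\}$, every element of $u_i+V_i$ reveals $z_{\pi(i)}$. Thus $S'$ reveals at least $\Lambda(S')$ of the vectors $z_{\pi(i)}$.

An echelon basis of $S$ with respect to $e_1,\dots,e_\beta$ has $\dim S$ distinct highest indices $r$, and $AS$ reveals $z_r$ for each of them. The index $\pi(i)$ is among these exactly when $i\ge1$ and $S$ meets $u_{i-1}+V_{i-1}$, which happens for at most $\Lambda(S)$ values of $i$. Hence $(S',AS)$ reveals at least $\dim S+\Lambda(S')-\Lambda(S)$ distinct vectors $z_r$, and \eqref{budget} gives Part 3.
\end{proof}

\end{document}
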